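# Stable Recovery of Sequences with Sparse Increments from Two or Three Measurements per Change

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many measurements per frame are needed to recover a sequence with sparse increments if the decoder may wait $d$ frames before committing to an estimate. Existing stability guarantees use on the order of $S\log(p/S)$ measurements per frame, where $p$ is the dimension and $S$ the sparsity of an increment. For random increments at a fixed signal-to-noise ratio, we show that waiting removes the logarithm, and we find the exact constants. Let $d=(p/S)^\alpha$, with $p\to\infty$ and then $S/p\to0$. For integer increments, the threshold for stable recovery is $2S/\min(\alpha,1)$ measurements per frame. For continuously distributed amplitudes, it is $3S$ when $\alpha>1$, and no constant multiple of $S$ suffices when $\alpha<1$. Above these thresholds, independent Gaussian matrices and message passing give an error bound that is uniform in time. Below them, every non-adaptive choice of matrices fails with every decoder. If one matrix is reused for all frames, no amount of waiting makes $O(S)$ measurements sufficient.

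## 1 Introduction

Compressive sensing (CS) recovers an $S$-sparse vector in $\mathbb R^p$ from about $S\log(p/S)$ noisy linear measurements. At a fixed signal-to-noise ratio, the logarithm is unavoidable [2]. Robust recovery from slightly more than $S$ measurements is possible for each fixed value of $S/p$ [3, 4], but the noise amplification then grows without bound as $S/p\to0$.

In dynamic CS, the unknown is a sequence $(x_k)$ with sparse increments $x_k-x_{k-1}$. Ba, Babadi, Purdon and Brown [1] proved that differential $\ell_1$-minimization recovers such a sequence from $CS\log(p/S)$ measurements per frame. Their exact recovery theorem reuses one matrix, and joint decoding then amounts to decoding one increment at a time. Their error bound under noise is conditional on the accuracy of earlier estimates. Their simulations with distinct matrices also show behavior outside their theory, which they attribute to measuring nearly the same vector several times.

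Other guarantees cover compressible state-space models [5] and sparse signals with slowly changing support [6]. These rest on restricted isometry conditions and retain a logarithmic factor. Ziniel and Schniter [7] developed approximate message passing (AMP) for filtering and smoothing in dynamic CS and evaluated it numerically.

A change made at frame $k$ remains in the signal, so all later frames measure it again. This suggests a question that, to our knowledge, has not been studied: *can later frames pay for the logarithm, and how many of them does it take?* We answer it for random increments. With $n=cS$ measurements per frame and a look-ahead of $(p/S)^\alpha$ frames, the critical value of $c$ for stable recovery is as follows.

| Nonzero entries of the increments | $0<\alpha<1$ | $\alpha>1$ |
|---|---|---|
| Integers | $2/\alpha$ | $2$ |
| Drawn from a bounded density | $\infty$ | $3$ |

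Informally, a change of age $m$ is seen against about $mS$ newer changes that have not yet been decoded. The corresponding frame contributes a signal-to-noise ratio of about $c/m$. Over $d$ frames this sums to $c\log d$, which must exceed the detection level $2\log(p/S)$.

Two ideas from other settings enter the proofs. First, the known initial state acts like the seed in spatial coupling [4], and Lemma 2 adapts the shift arguments of that field [8]. Second, it is classical that the position of a jump counts as two parameters under squared error [9, 10]. Jalali and Maleki [11] turn rate-distortion counts into measurement bounds, using measurements of the whole signal and exhaustive search. Here each measurement sees a single frame, and the delay is constrained.

Section 2 formulates the problem. Section 3 contains the results and their proofs. Section 4 gives examples, and Section 5 concludes.

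## 2 Problem Formulation and Notation

Let $x_0=0$ and $w_k=x_k-x_{k-1}\in\mathbb R^p$. The entries of $w_1,w_2,\dots$ are independent. Each equals $0$ with probability $1-\rho$ and is otherwise a copy of a fixed random variable $J\ne0$. We call a nonzero entry a *jump*. Put $S=\rho p$, $\Lambda=\log(1/\rho)$ and $\mu=\mathbb EJ^2$. We assume that $J$ has finite moments of all orders, and we treat two cases.

- **(I)** $J$ is integer-valued. We set $\kappa=2$.
- **(C)** $J$ has a bounded density. We set $\kappa=3$.

The measurements are
$$y_k=A_kx_k+e_k\in\mathbb R^n,\qquad n=\lfloor cS\rfloor,$$
where the $e_k\sim N(0,\sigma^2I)$ are independent of each other and of the signal, and $\sigma>0$. We write $\delta=c\rho$.

A *design* is a possibly random sequence $(A_k)$, independent of the signal and the noise, with $\mathbb E\|A_k\|_F^2\le p$. In the *Gaussian design*, all entries of all the $A_k$ are independent $N(0,1/n)$. A decoder has *look-ahead* $d$ if $\hat x_k$ depends only on the design and on $y_1,\dots,y_{k+d}$. Its noise amplification is
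$$\Gamma=\sup_{k\ge1}\ \limsup_{p\to\infty}\ \frac{\mathbb E\|\hat x_k-x_k\|^2}{n\sigma^2}.$$
Recovery is *stable* if $\Gamma$ stays bounded as $\rho\to0$. For which $c$ and $d$ is this possible?

Vector norms are Euclidean. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to0$, and $\rho$ is always taken sufficiently small. Constants may depend on $c$, $\sigma$, the law of $J$ and fixed exponents, but not on time indices or on $p$. We write $H$ for entropy, $h$ for differential entropy and $I$ for mutual information.

We will also use a scalar problem. Let $X_k=W_1+\dots+W_k$, $1\le k\le K$, be one coordinate of the signal. For $v\in(0,\infty]^K$, observe $U_k=X_k+\sqrt{v_k}Z_k$, where the $Z_k$ are independent standard normals and $v_k=\infty$ means no observation. Put
$$M_k(v)=\mathbb E\big(X_k-\mathbb E[X_k\mid U]\big)^2 .$$
This function is continuous, and it is nondecreasing in each $v_j$.

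## 3 Theoretical Results

We first reduce recovery under the Gaussian design to the scalar problem and bound the error at the newest frame. We then show that the error contracts as a frame ages, which gives stable recovery. Finally, we prove matching lower bounds for all designs.

**Lemma 1** (Reduction to One Coordinate).

*Fix $K$. Set $v_k^0=\sigma^2+\mathbb EX_k^2/\delta$ and $v_k^{\ell+1}=\sigma^2+M_k(v^\ell)/\delta$. These iterates decrease to a limit $v$, which is nondecreasing in $\sigma$ and satisfies*
$$v_k=\sigma^2+M_k(v)/\delta,\qquad v_1\le\dots\le v_K.\tag{1}$$
*Under the Gaussian design, for each $\eta>0$, an AMP decoder that reads frames $1,\dots,K$ achieves*
$$\limsup_{p\to\infty}\ n^{-1}\mathbb E\|\hat x_k-x_k\|^2\le v_k-\sigma^2+\eta\qquad(k\le K).$$

*Proof.* Since $v^1\le v^0$, monotonicity and continuity of $M$ give convergence, the fixed-point equation and monotonicity in $\sigma$.

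Suppose $u_1\le\dots\le u_K$. If $W_1$ is revealed, then $(X_{k+1}-W_1)_k$ is a copy of the original chain, observed with variances $u_2,\dots,u_K$. Hence
$$M_{k+1}(u)\ge M_k(u_2,\dots,u_K,\infty)\ge M_k(u).$$
Since $v^0$ is nondecreasing in $k$, so is every iterate. This proves (1).

For the decoder, we use the state evolution theorem of Tan and Venkataramanan [12, Theorem 1], which rests on [13]. In our setting it reads as follows. Let $\psi(u)=R\tanh(u/R)$, and let $f^0,f^1,\dots$ be nonzero smooth compactly supported maps $\mathbb R^K\to\mathbb R^K$. Each AMP iteration multiplies once by every $A_k$ and its transpose, applies $\psi$ to the residuals, and applies $f^\ell$ to each of the $p$ coordinate trajectories. Started from zero, the estimates satisfy $p^{-1}\|x_k^\ell-x_k\|^2\to m_k^\ell$ almost surely, where $m_k^0=\mathbb EX_k^2$ and
$$\tilde v_k^\ell=\Phi(\sigma^2+m_k^\ell/\delta),\qquad m_k^{\ell+1}=\mathbb E\big(f_k^\ell(X+\sqrt{\tilde v^\ell}Z)-X_k\big)^2,\qquad \Phi(u)=\frac{\mathbb E\psi(\sqrt uZ_1)^2}{(\mathbb E\psi'(\sqrt uZ_1))^2}.$$

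To obtain this form from [12], stack the matrices $A_k/\sqrt K$ and take $x_1,\dots,x_K$ as the $K$ signals. Let a row from frame $k$ report both $k$ and its measurement $y$. As output function at $\theta\in\mathbb R^K$, use $\sqrt K\psi(y-\sqrt K\theta_k)$ times the $k$th unit vector. This function is bounded and Lipschitz. It has only one nonzero coordinate, so the mean and covariance matrices of the state evolution are diagonal.

As $R\to\infty$, $\Phi(u)\to u$ locally uniformly. Each posterior mean can be approximated in $L^2$ by an allowed $f^\ell$. By induction and continuity of $M$, any fixed number of the iterates $v^\ell$ can therefore be matched to any accuracy. The estimates have bounded entries, so the normalized errors are uniformly integrable and their expectations converge too. ∎

**Lemma 2** (Error at the Newest Frame).

*The vector in Lemma 1 satisfies $v_K\le C\rho^{-\kappa/c}$, with $C$ independent of $K$ and $\rho$.*

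*Proof.* Let $\mathcal I(s)=I(X;U)$, regarded as a function of the precisions $s_k=1/v_k$. The I-MMSE relation [14] states that $\partial\mathcal I/\partial s_k=M_k/2$. Put $s'=(s_2,\dots,s_K,0)$. Revealing $W_1$ restarts the chain, so the chain rule gives
$$\mathcal I(s)=I(W_1;U)+\mathcal I(s').$$
By (1), $s'\le s$ coordinatewise. Along the segment from $s'$ to $s$, each error is therefore at least $M_k(v)=\delta(v_k-\sigma^2)$. Integrating along the segment gives
$$\frac\delta2\sum_{k<K}\Big(1-\frac{v_k}{v_{k+1}}\Big)\Big(1-\frac{\sigma^2}{v_k}\Big)\le I(W_1;U).\tag{2}$$

**The right side.** In case (I), it is at most $H(W_1)=\rho\Lambda+O(\rho)$.

In case (C), lower all variances to $\sigma^2$ and continue the chain indefinitely. This can only increase the information. Given $W_1\ne0$, let the next jump occur at time $T+1$ and have size $J'$. Then $\mathbb ET=1/\rho$. The data depend on $W_1$ only through $T$, $(U_1,\dots,U_T)$ and $W_1+J'$, and the last two are independent given $(T,W_1)$. Thus
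$$I(W_1;U)\le H(\mathbf 1_{W_1\ne0})+\rho\Big[\tfrac12\mathbb E\log(1+\mu T/\sigma^2)+h(J+J')-h(J')\Big].$$
Both differential entropies are finite. By Jensen's inequality, in both cases $I(W_1;U)\le\frac\kappa2\rho\Lambda+O(\rho)$.

**The left side.** Put $u_k=\sqrt{v_k}$ and $a=\sqrt{\mu/c}$. Using the estimate of $X_k$ for $X_{k+1}$ shows that $\sqrt{M_{k+1}}\le\sqrt{M_k}+\sqrt{\rho\mu}$. By (1), it follows that $0\le u_{k+1}-u_k\le a$. Also $u_1\le\sigma+a$.

If $u\in[u_k,u_{k+1}]$ and $u\ge\sigma+a$, the $k$th summand in (2) is at least $u_{k+1}-u_k$ times
$$\frac{2(u-a)}{(u+a)^2}\Big(1-\frac{\sigma^2}{(u-a)^2}\Big)\ge\frac2u-\frac C{u^2}.$$
All summands are nonnegative. If $u_K\ge\sigma+a$, integration over $[\sigma+a,u_K]$ shows that the sum is at least $\log v_K-O(1)$. This is trivially true otherwise. Hence (2) gives $\log v_K\le\kappa\Lambda/c+O(1)$. ∎

For $c>\kappa$, the effective noise variance is thus much smaller than the typical time $1/\rho$ between jumps. At this noise level, jumps can be treated one at a time. The next lemma is a finite-interval form of a classical change-point calculation [9].

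**Lemma 3** (Cost of Locating a Jump).

*Let $\tau$ be uniform on $\{1,\dots,b\}$, and let $\theta_-,\theta_+$ be known. For $1\le k<b$, set $X_k=\theta_-$ if $k<\tau$ and $X_k=\theta_+$ otherwise. The posterior mean $\varphi$ of $X$ given $X+\sqrt tZ$ satisfies*
$$\mathbb E\|\varphi-X\|^2\le2t,\qquad \mathbb E\|\varphi-X\|^4\le Ct^2\log^2(2b),$$
*where $C$ is absolute.*

*Proof.* We may assume that $a=(\theta_+-\theta_-)^2/t>0$. Consider a continuous version in which $\xi$ is uniform on $[0,b]$ and we observe $dY_u=\sqrt a\,\mathbf 1_{u\ge\xi}\,du+dB_u$, with $B$ a Brownian motion. Let $\ell(\xi)$ be the likelihood with respect to Wiener measure.

Fix $u$, and put $R_-=\int_0^u\ell$ and $R_+=\int_u^b\ell$. The posterior variance of $\mathbf 1_{u\ge\xi}$ is $R_-R_+/(R_-+R_+)^2$, and the marginal density of $Y$ is $(R_-+R_+)/b$. The expected posterior variance is therefore
$$\frac1b\,\mathbb E_{\xi=u}\Big[\Big(\frac{\ell(u)}{R_-}+\frac{\ell(u)}{R_+}\Big)^{-1}\Big].\tag{3}$$
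Under $\xi=u$, we have $\ell(u\pm r)/\ell(u)=\exp(\sqrt aB_r^\pm-ar/2)$ with independent Brownian motions $B^\pm$. By Dufresne's identity [15], the integrals of these processes over $[0,\infty)$ have the law of $2/(aE_\pm)$, where $E_\pm$ are independent standard exponentials. Since $\mathbb E(E_-+E_+)^{-1}=1$, expression (3) is at most $2/(ab)$. Integrating in $u$ and multiplying by $(\theta_+-\theta_-)^2$ gives total risk at most $2t$.

Now write $\xi=\tau-1+\omega$ with $\omega\in[0,1)$, and reveal $\omega$. This cannot increase the risk. The increments of $Y$ over the intervals $[k-1+\omega,k+\omega)$, $1\le k<b$, become sufficient, and they form exactly the discrete problem. This proves the first bound.

For the second, let $\hat X$ be the candidate vector nearest to the data. Given $\tau$, the error $\|\hat X-X\|$ is at most $2\sqrt t$ times the largest modulus of $b$ standard normals. So $\hat X$ obeys the fourth-moment bound. If $X'$ is a fresh posterior sample, then $\|\hat X-X'\|$ has the same law as $\|\hat X-X\|$. Jensen's inequality gives $\mathbb E\|\varphi-X\|^4\le\mathbb E\|X'-X\|^4\le16\,\mathbb E\|\hat X-X\|^4$. ∎

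**Lemma 4** (Cost of a Block of Frames).

*Fix $\gamma\in(0,1)$. There is an integer $N=N(\rho)$, with $N\le\rho^{-\gamma}\Lambda^{O(1)}$ in case (I) and $N\le2\Lambda/\rho$ in case (C), with the following property. If $v_k,\dots,v_{k+N}\le t\le\rho^{-\gamma}$, then*
$$\sum_{j=k}^{k+N}M_j(v)\le(\kappa+o(1))\,\rho Nt,$$
*uniformly in $k$, $K$, $v$ and $t$.*

*Proof.* Set $L=\lceil\Lambda^5\rceil$, $g=\lceil L^3\rho^{-\gamma}\rceil$ and $b=Lg$. Take $N=L^2b$ in case (I) and $N=b\lceil\Lambda/(\rho b)\rceil$ in case (C). In both cases $N\ge L^2b$ and $\rho N\le2\Lambda$.

Discard the observations outside the block, raise the remaining variances to $t$, and relabel the block as $X=(X_0,\dots,X_N)$. Let $X'$ be a fresh sample from the posterior given $U$. It suffices to bound $\frac12\mathbb E\|X-X'\|^2$. We split this expectation into three parts.

**Distant pairs.** Let $q_0=\lceil\Lambda^2\rceil$. The probability of more than $q_0$ jumps is at most $(e\rho N/q_0)^{q_0}\le e^{-\Lambda^2}$.

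Let $\hat X$ be the sequence with at most $q_0$ jumps that is nearest to $U$. If $X$ also has at most $q_0$ jumps, then $\|\hat X-X\|\le2\sqrt t\max_V\|\Pi_VZ\|$. Here $\Pi_V$ is orthogonal projection, and $V$ ranges over $e^{O(\Lambda^3)}$ subspaces of dimension at most $2q_0+1$. For each $V$,
$$\mathbb P(\|\Pi_VZ\|^2>\Lambda^4/16)\le2^{q_0+1}e^{-\Lambda^4/64}.$$
The same bounds apply to $X'$. Hence $\|X-X'\|^2>\Lambda^4t$ has probability $O(e^{-\Lambda^2})$. Also $\mathbb E\|X-X'\|^4\le16\,\mathbb E\|X-U\|^4=O(N^2t^2)$. By Cauchy–Schwarz, this event contributes $o(\rho Nt)$.

**Irregular pairs.** Divide the jump times into cells $((i-1)b,ib]$. Call a sequence *regular* if each of its jumps

- has modulus at least $1/L$;
- occurs at a time in $[(i-1)b+g,\,ib-g]$, where $i$ is its cell;
- is alone in its cell, with $L$ empty cells of the block on each side.

The expected number of jumps violating these conditions is $\rho N\cdot O(1/L+g/b+Lb/N+\rho Lb)=O(\rho N/L)$. So the pairs with $\|X-X'\|^2\le\Lambda^4t$ and an irregular member contribute $O(\Lambda^4t\rho N/L)=o(\rho Nt)$.

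**Remaining pairs.** Let $G(X)$ record the number of jumps in each cell. In case (I), let it also record the values $X_0,X_b,X_{2b},\dots$. We claim that the remaining pairs satisfy $G(X)=G(X')$.

Suppose one sequence jumps in a cell where the other is constant. By regularity, their squared distance is at least $g/(2L^2)>\Lambda^4t$. In case (I), suppose they differ at some frame $ib$. Both are constant on a common stretch of $g$ frames containing it, so their squared distance is at least $g$. This proves the claim.

Let $\mathcal G$ be the set of values of $G$ on regular sequences. Then
$$
\begin{aligned}
\tfrac12\mathbb E\big[\|X-X'\|^2\mathbf 1_{G(X)=G(X')\in\mathcal G}\big]
&=\mathbb E\sum_{z\in\mathcal G}\mathbb P(G=z\mid U)^2\operatorname{tr}\operatorname{Cov}(X\mid U,G=z)\\
&\le\sum_{z\in\mathcal G}\mathbb P(G=z)\,\mathcal R_z,
\end{aligned}\tag{4}
$$
where $\mathcal R_z$ is the Bayes risk given $G=z$. Suppose $z$ has $q$ occupied cells. Given $G=z$, the jump times are independent, uniform in their cells, and independent of the levels. In case (I) the levels are known, and Lemma 3 gives $\mathcal R_z\le2qt$.

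In case (C), remove the interior frames of the occupied cells. What remains is $q+1$ constant runs, each of length at least $Lb$. Estimate each run by its sample mean, at a total cost of $(q+1)t$.

In an occupied cell, apply the estimator $\varphi$ of Lemma 3 with the adjacent sample means $\hat\theta_\pm$ in place of the true levels $\theta_\pm$. Let $\tilde X$ have the true jump time and the levels $\hat\theta_\pm$. Within the cell,
$$\|\tilde X-X\|^2\le\Delta:=b\sum_\pm(\hat\theta_\pm-\theta_\pm)^2,$$
and $\Delta/t$ is stochastically at most $\chi_2^2/L$.

Condition on $\theta_\pm$ and $\hat\theta_\pm$, which are independent of the jump time and of the noise in the cell. Compare the true joint law of the jump time and the cell data with the law in which the data have mean $\tilde X$. Their $\chi^2$-divergence is at most $e^{\Delta/t}-1$. Lemma 3 applies under the second law, so Cauchy–Schwarz gives
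$$\mathbb E\|\varphi-\tilde X\|^2\le2t+O(\Lambda t)\,\big(\mathbb Ee^{\Delta/t}-1\big)^{1/2}=\big(2+O(\Lambda L^{-1/2})\big)t.$$
Since $\mathbb E\Delta\le2t/L$, each occupied cell costs $(2+o(1))t$. Thus $\mathcal R_z\le(3+o(1))qt+t$.

The expected number of jumps is $\rho N$, and $\rho N\ge\Lambda$ in case (C). So (4) is at most $(\kappa+o(1))\rho Nt$ in both cases. ∎

**Theorem 5** (Stable Recovery with Look-Ahead).

*Let $d=\lceil\rho^{-\alpha}\rceil$ with $\alpha>0$. In case (I), assume $c>2/\min(\alpha,1)$. In case (C), assume $c>3$ and $\alpha>1$. Fix $\sigma_0>0$. There is $\beta>0$ such that, under the Gaussian design, AMP with look-ahead $d$ achieves*
$$\limsup_{p\to\infty}\ \frac1n\mathbb E\|\hat x_k-x_k\|^2\le\Big(\frac\kappa{c-\kappa}+o(1)\Big)\sigma^2+\exp(-\rho^{-\beta}),\tag{5}$$
*uniformly in $k\ge1$ and $0<\sigma\le\sigma_0$. In particular, for fixed $\sigma$, $\Gamma\le\kappa/(c-\kappa)+o(1)$.*

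*Proof.* Choose $\gamma$ with $\kappa/c<\gamma<\min(\alpha,1)$. To estimate $x_k$, apply Lemma 1 with $K=k+d$. Lemma 2 at noise level $\sigma_0$, together with monotonicity in $\sigma$, gives $v_K\le\rho^{-\gamma}$.

By (1), both $v_j$ and $M_j(v)$ are nondecreasing in $j$. For $j+N\le K$, Lemma 4 with $t=v_{j+N}$ therefore gives $M_j(v)\le(\kappa+o(1))\rho\,v_{j+N}$. That is,
$$v_j\le\sigma^2+\lambda v_{j+N},\qquad\lambda=\kappa/c+o(1)<1.$$
Iterating from $j=k$ yields
$$v_k-\sigma^2\le\frac\lambda{1-\lambda}\sigma^2+\lambda^{\lfloor d/N\rfloor}\rho^{-\gamma}.$$
In both cases $d/N\ge\rho^{-2\beta}$ for some $\beta>0$. Taking $\eta$ small enough in Lemma 1 proves (5). ∎

We make three remarks. First, (5) assumes nothing about earlier estimates, and it continues to hold after $x_k$ has ceased to be sparse. Second, the factor $\kappa/(c-\kappa)$ is the limiting noise amplification of least squares with $cS$ Gaussian measurements and $\kappa S$ unknowns. Each jump costs two unknowns for its time and, in case (C), one for its size. Third, for $c>\kappa$, Lemmas 1 and 2 give a bound uniform in time even without look-ahead, namely $\Gamma=O((p/S)^{\kappa/c})$.

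We now turn to lower bounds, with $\sigma$ fixed. Information quantities involving $y$ are conditional on the design.

**Lemma 6** (Information Needed).

*Fix $0<\zeta<a<1$, and let $N=\lceil\rho^{-a}\rceil$. Suppose that $\mathbb E\|\hat x_k-x_k\|^2\le n\sigma^2\rho^{-\zeta}$ for $k_0\le k\le k_0+N$. Then*
$$I\big(w_{k_0+1},\dots,w_{k_0+N};\ \hat x_{k_0},\dots,\hat x_{k_0+N}\big)\ge(\vartheta-o(1))NS\Lambda,$$
*where $\vartheta=1-\zeta+\frac12(\kappa-2)(a-\zeta)$.*

*Proof.* Let $X$ and $\hat X$ be one coordinate of the signal and of the estimate, on frames relabeled $0,\dots,N$. Let $P$ be the joint law of $\hat X$ and the increments of $X$, and let $Q$ be the product of its two marginals. All probabilities and divergences below are averaged over the $p$ coordinates.

Let $\|\cdot\|_\circ$ denote Euclidean distance from the constant sequences. Call a sequence a *clean step* if it has exactly one jump, at a time in $[N/\Lambda,N-N/\Lambda]$, of modulus at least $1/\Lambda$. Put $r=\Lambda\rho^{-\zeta}$, and let $E$ be the event that $X$ is a clean step and $\|X-\hat X\|_\circ^2\le r$.

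A clean step occurs with probability $(1-o(1))\rho N$. By Markov's inequality, $P(\|X-\hat X\|_\circ^2>r)=O(\rho N/\Lambda)$. Hence
$$P(E)\ge(1-o(1))\rho N.$$

To bound $Q(E)$, we use the following fact. If a sequence takes two values at distance $u$, each at least $m$ times, then its squared seminorm is at least $mu^2/2$.

In particular, a clean step has squared seminorm at least $N/(2\Lambda^3)>4r$. So if $\hat X$ lies within $\sqrt r$ of some clean step, then either $X$ has a jump or $\|X-\hat X\|_\circ^2>r$. This has probability at most $2\rho N$.

Next, suppose two clean steps, with times $\tau,\tau'$ and sizes $J,J'$, lie within $\sqrt r$ of the same $\hat X$. Their difference has squared seminorm at most $4r$. The same fact gives
$$|\tau-\tau'|\le8r\Lambda^2,\qquad |J-J'|^2\le8r\Lambda/N.$$
Thus the clean steps within $\sqrt r$ of a given $\hat X$ have prior probability at most
$$\nu=\Lambda^{O(1)}\rho r\,(r/N)^{(\kappa-2)/2}=\rho^{\vartheta-o(1)},$$
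where we used the bounded density in case (C). It follows that $Q(E)\le2\rho N\nu$.

The variational formula for relative entropy, applied to $\log(1/\nu)\mathbf 1_E$, gives
$$D(P\|Q)\ge P(E)\log(1/\nu)-Q(E)/\nu\ge(\vartheta-o(1))\rho N\Lambda.$$
The coordinates of the increments are independent, so the total information is at least $p$ times this average. ∎

**Lemma 7** (Information Available).

*For every design, every $K$ and every integer $D\ge0$,*
$$\sum_{k\le K}I(w_k;y_{\le k+D}\mid w_{<k})\le(K+D)\frac{cS}2\log\Big(1+\frac{(D+1)\mu}{c\sigma^2}\Big),\tag{6}$$
$$I(w;y_{\le K})\le KS\Big(\frac c2\Lambda+O(1)\Big).\tag{7}$$
*If all the $A_k$ are equal, then $I(w;y_{\le K})=O(KS)$.*

*Proof.* Suppose $z$ is a function of the signal whose entries are independent with variance at most $V\rho$. The Gaussian maximum entropy bound, Jensen's inequality and $n\le cS$ give
$$h(A_iz+e_i)-h(e_i)\le\frac{cS}2\log\Big(1+\frac V{c\sigma^2}\Big).\tag{8}$$

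For (6), expand the $k$th term as $\sum_{i=k}^{k+D}I(w_k;y_i\mid w_{<k},y_{<i})$. The terms with $i<k$ vanish by independence. For fixed $i$, the sum over $k$ is at most
$$I(w_{i-D},\dots,w_i;\,y_i\mid w_{<i-D},y_{<i})\le h(y_i-A_ix_{i-D-1})-h(e_i),$$
where vectors with nonpositive index are zero. Apply (8) with $V=(D+1)\mu$ and sum over $i\le K+D$.

For (7), let $B=\lceil1/\rho\rceil$. For $0\le m\le K/B$, let $z_m$ be $x_{mB}$ rounded down entrywise. Each entry of $z_m-z_{m-1}$ is an integer with bounded second moment, and hence bounded entropy. As $z_0=0$, the whole collection has entropy $O(pK/B)=O(KS)$. Conditioning on it gives
$$I(w;y_{\le K})\le O(KS)+\sum_{i\le K}\big[h(y_i-A_iz_{\lfloor i/B\rfloor})-h(e_i)\big].$$
The entries of $x_i-z_{\lfloor i/B\rfloor}$ are independent with bounded variance. So (8) applies with $V=O(1/\rho)$.

Finally, suppose $A_i=A$ for all $i$, and set $y_0=e_0=0$. Then $h(y_i\mid y_{<i})\le h(Aw_i+e_i-e_{i-1})\le h(e_i)+O(S)$. Summing over $i$ gives the last claim. ∎

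**Theorem 8** (Limits for All Designs and Decoders).

*Fix $c,\sigma>0$. For all sufficiently small $\rho$, the following hold for every design and decoder.*

1. *If $c<\kappa$, then $\Gamma\ge\rho^{-\zeta}$ for each fixed $0<\zeta<1-c/\kappa$, however large the look-ahead.*
2. *If $d\le\lceil\rho^{-\alpha}\rceil$ with $0<\alpha<1$, and $c<2/\alpha$, then $\Gamma\ge\rho^{-\zeta}$ for each fixed $0<\zeta<\min(\alpha,1-c\alpha/2)$.*
3. *If all the $A_k$ are equal, then $\Gamma\ge\rho^{-\zeta}$ for each fixed $0<\zeta<1$, however large the look-ahead.*
4. *In case (C), if $d\le\lceil\rho^{-\alpha}\rceil$ with $0<\alpha<1$, then $\Gamma\ge\Lambda/C$.*

*Proof.* For parts 1–3, suppose that $\Gamma<\rho^{-\zeta}$, and set $\hat x_0=0$. Let $K$ be any multiple of $N$. For large $p$, Lemma 6 applies to each of the first $K/N$ blocks.

The blocks of increments are independent, so data processing gives
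$$I(w;y_{\le K+d})\ge(\vartheta-o(1))KS\Lambda.$$
Compare this with Lemma 7, divide by $KS\Lambda$, and let $K\to\infty$. We get $\vartheta\le c/2+o(1)$ in general, and $\vartheta\le o(1)$ for equal matrices. But $\vartheta\to\kappa(1-\zeta)/2$ as $a\to1$. Fixing $a$ close enough to $1$ gives a contradiction in parts 1 and 3.

For part 2, take $a=\alpha$ and $D=N+d$. The estimates in the block starting at $k_0$ depend only on $y_{\le k_0+N+d}$ and the design. The increments of that block are independent of $w_{\le k_0}$. By data processing and the chain rule, the information in Lemma 6 is therefore at most
$$\sum_{k=k_0+1}^{k_0+N}I(w_k;y_{\le k+D}\mid w_{<k}).$$
Sum over the blocks, use (6), and let $K\to\infty$. This gives $1-\zeta\le c\alpha/2+o(1)$, a contradiction.

For part 4, take $k=\lceil1/\rho\rceil$. Fix a coordinate $j$ and $1\le m\le k$. With probability $\rho(1-\rho)^{m+d-1}\ge\rho/C$, the last jump of this coordinate up to time $k+d$ occurs at time $k-m+1$.

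On that event, reveal all jump times and all other jump sizes. The remaining size $J$ enters the $j$th entry of $x_k$ additively. It is observed in Gaussian noise with precision
$$s_{j,m}=\sigma^{-2}\sum_{i=k-m+1}^{k+d}\|a_{ij}\|^2,$$
where $a_{ij}$ is column $j$ of $A_i$. This observation carries at most $\frac12\log(1+\mu s_{j,m})$ nats about $J$. By the maximum entropy bound, the mean squared error is at least $e^{2h(J)}/\big(2\pi e(1+\mu s_{j,m})\big)$.

The average of $s_{j,m}$ over $j$ and the design is at most $(m+d)/\sigma^2$. Jensen's inequality now gives
$$\mathbb E\|\hat x_k-x_k\|^2\ge\frac SC\sum_{m=1}^k\frac1{m+d}\ge\frac SC\big((1-\alpha)\Lambda-O(1)\big).$$
Dividing by $n\sigma^2$ proves part 4. ∎

Theorems 5 and 8 together establish every entry of the table in Section 1.

## 4 Examples

The simulations in [1] use unit increments on random supports, which corresponds to $J=1$ in our model. The table below evaluates our results for this choice and for Gaussian amplitudes. The entries are limits as $\rho\to0$; we ran no simulations. Stable recovery is possible when $\alpha$ is above the critical exponent and impossible when it is below.

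| Amplitudes | Measurements per frame | Critical exponent $\alpha$ | Bound on $\Gamma$ above it |
|---|---|---|---|
| $J=1$ | $8S$ | $1/4$ | $1/3$ |
| $J=1$ | $4S$ | $1/2$ | $1$ |
| $J=1$ | $2.5S$ | $4/5$ | $4$ |
| Gaussian | $6S$ | $1$ | $1$ |
| Gaussian | $4S$ | $1$ | $3$ |
| Gaussian | $2.5S$ | never stable | not applicable |

In every row, reusing a single matrix forces $\Gamma\ge(p/S)^{1-o(1)}$.

## 5 Discussion

For random sparse increments, the factor $\log(p/S)$ in the measurement count can be traded for delay. Both fresh matrices and look-ahead are needed. Once both are available, independent Gaussian matrices attain the optimal threshold among all non-adaptive designs.

The results have several limitations. They take $p\to\infty$ before $S/p\to0$, and they assume Gaussian noise and a known law for the increments. The decoder uses $O(p^2)$ operations as $p\to\infty$, with a constant that depends on the model parameters, $k$ and $d$. We do not decide what happens exactly at the thresholds, or at $\alpha=1$ in case (C). Finally, our decoder is message passing, and whether a convex program such as that of [1] can also avoid the logarithm is not addressed here.

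## References

[1] D. Ba, B. Babadi, P. Purdon, and E. Brown. Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization. *Advances in Neural Information Processing Systems 25*, 2012.

[2] G. Reeves and M. Gastpar. Approximate sparsity pattern recovery: Information-theoretic lower bounds. *IEEE Trans. Inform. Theory*, 2013.

[3] Y. Wu and S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory*, 2012. arXiv:1111.6822.

[4] D. L. Donoho, A. Javanmard, and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inform. Theory*, 2013. arXiv:1112.0708.

[5] A. Kazemipour. *Compressed Sensing Beyond the IID and Static Domains: Theory, Algorithms and Applications*, Chapter 4. arXiv:1806.11194.

[6] N. Vaswani and J. Zhan. Recursive recovery of sparse signal sequences from compressive measurements: A review. *IEEE Trans. Signal Process.*, 2016. arXiv:1602.04518.

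[7] J. Ziniel and P. Schniter. Dynamic compressive sensing of time-varying signals via approximate message passing. *IEEE Trans. Signal Process.*, 2013. arXiv:1205.4080.

[8] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inform. Theory*, 2014.

[9] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[10] P. Prandoni and M. Vetterli. Approximation and compression of piecewise smooth functions. *Phil. Trans. R. Soc. Lond. A*, 1999.

[11] S. Jalali and A. Maleki. From compression to compressed sensing. *Appl. Comput. Harmon. Anal.*, 2016. arXiv:1212.4210.

[12] N. Tan and R. Venkataramanan. Mixed regression via approximate message passing. *J. Mach. Learn. Res.*, 2023. arXiv:2304.02229.

[13] A. Javanmard and A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Information and Inference*, 2013.

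[14] D. P. Palomar and S. Verdú. Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inform. Theory*, 2006.

[15] D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuarial J.*, 1990.
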